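# On the Shortest Periodic Row Schedule for the Factorization Update Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified factorization update algorithm of Bai and Wang damps the correction of each row of its triangular factors separately. Suppose that at most $b$ of the $n$ rows are corrected per step, by a periodic schedule fixed in advance. We find the exact least period for which local superlinear convergence can be guaranteed. For $b=1$ it is $n(n+1)/2$. With any shorter period and full triangular patterns, every nonsingular linear system having triangular factors admits divergent runs, and also merely linearly convergent runs from arbitrarily accurate data. An explicit schedule of the least period gives local $n$-step Q-superlinear convergence for every pattern containing the exact factors. On linear systems it does so for every run that grows at most geometrically. Finally, correcting the two rows alternately on the $2\times2$ identity system leads to divergence from an open set of initial data.

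## §1. Introduction

To solve a system of equations

$$F(x)=0,\qquad F:D\subset R^n\to R^n, \tag{1.1}$$

Johnson and Austria [2] approximate the Jacobian by $H^{-1}U$ and correct the triangular factors $H$ and $U$ row by row. Bai and Wang [1] analysed a sparse version, the factorization update algorithm. To keep $U$ nonsingular they multiply the correction of row $i$ at step $k$ by a parameter $\theta_i^k$. Similar damping had been used for Broyden's and Schubert's methods [3, 4].

Theorems 4.4 and 4.5 of [1] assert Q-superlinear convergence, global for linear systems and local for nonlinear ones. The condition printed there is $0<\hat\theta<\sup_k\max_i\theta_i^k\le1$, which would allow all updating to stop after one step. What their key inequality (4.5) needs, and their explicit choice of parameters supplies, is

$$\theta_i^k\ge\hat\theta>0\qquad\text{for all } i \text{ and } k. \tag{1.2}$$

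The more recent explicit rates for secant methods [5] also correct every row at every step. Dennis and Marwil [6] skip rows, but by a test on the current step, and they use restarts. We know of no earlier determination of the conditions on the numbers $\theta_i^k$ that can replace (1.2). Each correction is a relaxed projection, so the theory of row-action methods [7] suggests that visiting the rows cyclically might be enough.

We show that it is not, and determine how far (1.2) can be relaxed. Section 3 gives a necessary and sufficient condition for closed, shift-invariant families of parameters. Section 4 contains the main result. For $1\le b\le n$ write $n=qb+\rho$ with $1\le\rho\le b$, and put

$$N(n,b)=1+\sum_{l=1}^{q}(n-lb+1),\qquad W(n,b)=\binom{n+1}{2}-q\binom b2-\binom\rho2 . \tag{1.3}$$

A periodic schedule that corrects at most $b$ rows per step and guarantees local superlinear convergence needs period at least $N(n,b)$ and at least $W(n,b)$ row corrections per period. One schedule attains both bounds. Section 5 shows that the failure below these bounds can occur on an open set.

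The condition of §3 is a form of observability under periodic sensor scheduling. In control theory a schedule is designed for a given matrix (see, e.g., [8]), whereas here one schedule must serve all matrices. Our lower bound uses bases of polynomials with prescribed zeros, as does the GM-MDS theorem of coding theory [9, 10]. That theorem chooses the zeros generically. Periodicity forces ours to be equally spaced, so we combine Rado's theorem [11] with a separate counting argument.

We now fix the notation. Let $\mathcal L$ and $\mathcal U$ be the sets of unit lower triangular and upper triangular matrices with a given sparsity pattern, which includes the diagonal. The pattern is *full* if it prescribes no further zeros. For $H_k\in\mathcal L$ and $U_k\in\mathcal U$, write $F_k=F(x^{(k)})$ and

$$U_ks^{(k)}=-H_kF_k,\qquad x^{(k+1)}=x^{(k)}+s^{(k)},\qquad y_k=F_{k+1}-F_k, \tag{1.4}$$

$$r_k=H_ky_k-U_ks^{(k)}=H_kF_{k+1}. \tag{1.5}$$

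Let $w_i^k$ be row $i$ of $I-H_k+U_k$, written as a column. Let $v_k(i)$ be the vector $(y_{k,1},\dots,y_{k,i-1},s^{(k)}_i,\dots,s^{(k)}_n)^T$ with the entries outside the pattern of row $i$ set to zero. Then $r_{k,i}=y_{k,i}-\langle w_i^k,v_k(i)\rangle$, and the update (4.2) of [1] reads

$$w_i^{k+1}=w_i^k+\theta_i^k\,r_{k,i}\,\frac{v_k(i)}{\|v_k(i)\|^2}, \tag{1.6}$$

with no change if $v_k(i)=0$. Norms are Euclidean.

An *array* is a family $\theta=(\theta_i^k)$, $1\le i\le n$, $k\ge0$, of numbers in $[0,1]$. A *run* is a sequence satisfying (1.4)–(1.6) with every $U_k$ nonsingular. It converges *$m$-step Q-superlinearly* if it reaches the root $x^*$, or if $\|x^{(k+m)}-x^*\|/\|x^{(k)}-x^*\|\to0$. This implies $\|x^{(k)}-x^*\|^{1/k}\to0$.

As in [1], we consider two classes of problems.

**(L)** $F(x)=A(x-x^*)$ with $A$ nonsingular, and $H^*A=U^*$ for some $H^*\in\mathcal L$, $U^*\in\mathcal U$.

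**(N)** $F(x^*)=0$ and $A=F'(x^*)$ is nonsingular. Near $x^*$, $F'$ is Lipschitz and $H(x)F'(x)=U(x)$ with $H(x)\in\mathcal L$, $U(x)\in\mathcal U$. We put $H^*=H(x^*)$ and $U^*=U(x^*)$.

In both cases $w_i^*$ denotes row $i$ of $I-H^*+U^*$.

## §2. Preliminaries

The estimate $\|s\|\le\rho_2\|v(i)\|$ of [1, Lemma 2.2] can fail for sparse patterns, for example the diagonal one. We use the following lemma in its place.

**Lemma 2.1.** *Under (N) there is a constant $c$ with the following property. If $x^{(k)}$ and $x^{(k+1)}$ are near $x^*$, then for each $i$ there is a vector $\bar w_i$ such that*

$$y_{k,i}=\langle\bar w_i,v_k(i)\rangle,\qquad \|\bar w_i-w_i^*\|\le c\max\{\|x^{(k)}-x^*\|,\|x^{(k+1)}-x^*\|\}.$$

*Under (L) the equality holds for all points, with $\bar w_i=w_i^*$.*

*Proof.* The linear case is row $i$ of $H^*y_k=U^*s^{(k)}$.

Under (N) the leading principal minors of $A$ are nonzero. Hence row $i$ of $I-H(x)+U(x)$, denoted $w_i(x)$, is a rational function of $F'(x)$ and is Lipschitz near $x^*$. For the same reason

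$$\Psi(x)=(F(x)_1,\dots,F(x)_{i-1},x_i,\dots,x_n)$$

is a bi-Lipschitz diffeomorphism from a neighbourhood of $x^*$ onto a ball centred at $\Psi(x^*)$. Row $i$ of $HF'=U$ says that the $i$-th component of $F\circ\Psi^{-1}$ has gradient $w_i\circ\Psi^{-1}$.

The mean value theorem in the ball gives

$$y_{k,i}=\langle w_i(\bar x),\Psi(x^{(k+1)})-\Psi(x^{(k)})\rangle,$$

where $\Psi(\bar x)$ lies on the segment joining the two images. Since $w_i(\bar x)$ vanishes outside the pattern, $\bar w_i=w_i(\bar x)$ has both properties. ∎

**Lemma 2.2.** *Let the array be arbitrary. Consider either any run under (L), or the iteration under (N) with $(x^{(0)},H_0,U_0)$ in a small neighbourhood of $(x^*,H^*,U^*)$, which does not depend on the array. In the second case the run exists and $\|x^{(k+1)}-x^*\|\le\frac12\|x^{(k)}-x^*\|$. In both cases $H_k$, $H_k^{-1}$ and $U_k$ are bounded, and*

$$\|w_i^{k+1}-w_i^k\|\to0,\qquad \theta_i^kr_{k,i}=o(\|y_k\|). \tag{2.1}$$

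*Proof.* This is the bounded deterioration argument of [12]. Lemma 2.1 gives $r_{k,i}=\langle\bar w_i-w_i^k,v_k(i)\rangle$. Since $\theta^2\le\theta(2-\theta)$ on $[0,1]$, formula (1.6) yields

$$\|w_i^{k+1}-\bar w_i\|^2\le\|w_i^k-\bar w_i\|^2-\|w_i^{k+1}-w_i^k\|^2 . \tag{2.2}$$

Under (L), therefore, $\|w_i^k-w_i^*\|$ is nonincreasing and the increments are square summable.

Under (N), choose $\delta>0$ so that Lemma 2.1 applies within distance $\delta$ of $x^*$. Choose it also so that the step exists and halves the error whenever $\|x^{(k)}-x^*\|\le\delta$ and $\max_i\|w_i^k-w_i^*\|\le2\delta$. Start with $\max_i\|w_i^0-w_i^*\|\le\delta$ and $(1+4c)\|x^{(0)}-x^*\|\le\delta$. By (2.2) and induction,

$$\|w_i^{k+1}-w_i^*\|\le\|w_i^k-w_i^*\|+2^{1-k}c\|x^{(0)}-x^*\|,$$

so the two conditions hold for all $k$. Replacing $\bar w_i$ by $w_i^*$ in (2.2) now costs $O(2^{-k})$, and the increments are again square summable.

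In both cases $H_k^{-1}$ is bounded because $\det H_k=1$. Finally, $\theta_i^k|r_{k,i}|=\|w_i^{k+1}-w_i^k\|\,\|v_k(i)\|$ and $\|v_k(i)\|=O(\|y_k\|)$. ∎

**Lemma 2.3.** *Take a run as in Lemma 2.2, indices $k_\nu\to\infty$, numbers $\mu_\nu>0$ and $1\le\ell\le\infty$. Suppose that $F_{k_\nu+j}/\mu_\nu$ is bounded in $\nu$ for each integer $j$ with $0\le j\le\ell$. Along a subsequence, $F_{k_\nu+j}/\mu_\nu\to f_j$ for these $j$, $H_{k_\nu}\to H$, and $\theta_i^{k_\nu+j}\to\bar\theta_i^j$. For some matrix $C$, the vectors $g_j=Hf_j$ satisfy*

$$g_j=C(g_j-g_{j+1}),\qquad \bar\theta_i^j\,(g_{j+1})_i=0\qquad(0\le j<\ell). \tag{2.3}$$

*If $\ell=\infty$, then $g_j=M^jg_0$ for some matrix $M$.*

*Proof.* Take a diagonal subsequence along which also $U_{k_\nu}\to U$. By (2.1), $H_{k_\nu+j}\to H$ and $U_{k_\nu+j}\to U$ for each fixed $j$. Since $s^{(k)}=A^{-1}y_k+o(\|y_k\|)$, equation (1.4) gives the first relation with $C=UA^{-1}H^{-1}$. The second follows from (1.5) and (2.1).

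Let $\ell=\infty$. Repeated use of the first relation puts every $g_j$ in the range $V$ of $C^n$. Although $C$ may be singular, it is invertible on $V$. So $g_{j+1}=(I-(C|_V)^{-1})g_j$, and we take for $M$ any linear extension of this map to $R^n$. ∎

The next lemma goes in the opposite direction and supplies our counterexamples.

**Lemma 2.4.** *Assume (L) with the full pattern. Let $M$ be a real $n\times n$ matrix and $g\in R^n$. For all but finitely many $\lambda>0$ there are factors $H_0,U_0$, tending to $H^*,U^*$ as $\lambda\to0$, with the following property. For every $t\ne0$ and every array satisfying*

$$\theta_i^k\,(M^{k+1}g)_i=0\qquad(1\le i\le n,\ k\ge0), \tag{2.4}$$

*the run from $x^{(0)}=x^*+t(H_0A)^{-1}g$ has constant factors, and*

$$x^{(k)}-x^*=t\lambda^k(H_0A)^{-1}M^kg. \tag{2.5}$$

*Proof.* The leading principal minors of $I-\lambda M$ are polynomials in $\lambda$ that equal $1$ at $\lambda=0$. Away from their zeros, $I-\lambda M=L_\lambda R_\lambda$ with $L_\lambda$ unit lower triangular and $R_\lambda$ nonsingular upper triangular. Both tend to $I$ as $\lambda\to0$.

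Put $H_0=L_\lambda H^*$ and $U_0=R_\lambda^{-1}U^*$. Then $I-H_0AU_0^{-1}=\lambda M$, so a step with these factors gives $H_0F_{k+1}=\lambda MH_0F_k$. By induction $r_k=t\lambda^{k+1}M^{k+1}g$, and (2.4) makes every correction (1.6) vanish. ∎

## §3. Convergence Analysis for General Damping

Call an array *detecting* if (2.4) implies $M^ng=0$, for all real $M$ and $g$.

We consider sets $\Sigma$ of arrays that are closed under entrywise limits and under the shift $(\theta_i^k)\mapsto(\theta_i^{k+1})$. For fixed $\hat\theta$, condition (1.2) defines such a set. So does the requirement that each row receive a parameter of at least $\hat\theta$ once in every $m$ consecutive steps.

**Theorem 3.1.** *For such a set $\Sigma$ the following are equivalent.*

a) *Every array in $\Sigma$ is detecting.*

b) *For every pattern and every problem (L), each run with array in $\Sigma$ and $\sup_{k\ge1}\|x^{(k)}\|^{1/k}<\infty$ converges $n$-step Q-superlinearly.*

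c) *For every pattern and every problem (N), the iteration with any array in $\Sigma$ converges $n$-step Q-superlinearly from all data sufficiently near $(x^*,H^*,U^*)$.*

*Proof.* Assume a). Take a run as in b), or a local run as in Lemma 2.2, that does not reach $x^*$. Choose $\Lambda\ge1$ with $\Lambda^{-k}\|F_k\|\to0$, and let

$$\mu_k=\max_{j\ge0}\Lambda^{-j}\|F_{k+j}\|$$

be attained at $j=j_k$. Lemma 2.3 applies with $\ell=\infty$ to any sequence $k_\nu\to\infty$ and the numbers $\mu_{k_\nu}$. The limit array lies in $\Sigma$, so it is detecting. Thus every limit sequence $(f_j)$ has $f_n=0$, and it vanishes identically if $f_0=0$.

Suppose $j_k\ge n$ for infinitely many $k$. At the indices $k'=k+j_k-n$, the maximum defining $\mu_{k'}$ is attained at $j=n$. These indices give a limit with $\|f_n\|=\Lambda^n$, which is impossible.

Hence $j_k<n$ for large $k$. Every limit sequence is then nonzero, so it has $f_0\ne0$ and $f_n=0$. It follows that $\|F_{k+n}\|/\|F_k\|\to0$. Since $\|F_k\|$ is comparable to $\|x^{(k)}-x^*\|$, this proves b) and c).

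Conversely, let an array in $\Sigma$ satisfy (2.4) with $M^ng\ne0$. By the Jordan form, $\|M^kg\|^{1/k}$ has a positive limit, which we make equal to $1$ by scaling $M$. Lemma 2.4 gives runs with $\|x^{(k)}-x^*\|^{1/k}\to\lambda>0$. These violate b), and for small $\lambda$ and $t$ they violate c). ∎

The growth condition in b) holds whenever $U_k^{-1}$ is bounded. By (2.2), this is so for every $x^{(0)}$ if $\|w_i^0-w_i^*\|<|U^*_{ii}|$ for all $i$. The condition can be dropped if all rows are corrected together at bounded intervals.

**Theorem 3.2.** *Assume (L). Suppose that among any $m$ consecutive steps there is one with $\min_i\theta_i^k\ge\hat\theta>0$. Then every run converges $m$-step Q-superlinearly.*

*Proof.* Call such a step complete, and assume that the run does not reach $x^*$. We first show that $\|F_{k+1}\|/\|F_k\|$ is bounded.

Otherwise it tends to infinity along indices $k_\nu$ for which step $k_\nu+l$ is complete, with a fixed $l$, $0\le l<m$. Apply Lemma 2.3 with $\ell=l+1$ and $\mu_\nu=\max_{0\le j\le\ell}\|F_{k_\nu+j}\|$. Then $g_0=g_\ell=0$, but the polynomial $G(z)=\sum_{j=0}^{\ell}g_jz^j$ is nonzero. By (2.3),

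$$\big(C-z(C-I)\big)G(z)=0.$$

The matrix on the left is invertible near $z=1$, so $G=0$, a contradiction.

Thus the ratios are bounded. By (1.5) and (2.1) they tend to zero along the complete steps. Therefore $\|F_{k+m}\|/\|F_k\|\to0$. ∎

The case $m=1$ is Theorem 4.4 of [1], read with (1.2).

## §4. The Least Period of a Row Schedule

A *schedule* of period $m$ consists of sets $T_1,\dots,T_n\subset\{0,\dots,m-1\}$. It has *width at most $b$* if no residue belongs to more than $b$ of them. An array *follows* the schedule if $\theta_i^k=0$ whenever $k\bmod m\notin T_i$, and its other entries have a positive lower bound.

The extremal schedule is a *staircase*. Split the rows into $q$ groups of size $b$ and a last group of size $\rho$, and treat the groups in turn. When $d$ rows remain and the current group has $a$ rows, correct that group for $d-a+1$ consecutive steps. The period is $N(n,b)$. Since

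$$a(d-a+1)=\binom{d+1}2-\binom{d-a+1}2-\binom a2,$$

the number of row corrections per period is $W(n,b)$. Every step but the last corrects $b$ rows, so

$$W(n,b)=b\,(N(n,b)-1)+\rho. \tag{4.1}$$

For example, with $n=3$ and $b=1$ one may correct the rows in the order $1,1,1,2,2,3$.

**Theorem 4.1.** *Let a schedule of period $m$ and width at most $b$ satisfy $\sum_i|T_i|<W(n,b)$. This holds in particular if $m<N(n,b)$. Take any problem (L) with the full pattern.*

*For all but finitely many $\lambda>0$ there are $H_0$, $U_0$ and $x^{(0)}\ne x^*$ such that, for every array following the schedule, the factors never change and*

$$x^{(k+m)}-x^*=\pm\lambda^m\,(x^{(k)}-x^*),\qquad k\ge0. \tag{4.2}$$

*The point $x^{(0)}$ can be taken arbitrarily near $x^*$, and $(H_0,U_0)\to(H^*,U^*)$ as $\lambda\to0$.*

*Proof.* If $m<N(n,b)$, then $\sum_i|T_i|\le bm<W(n,b)$ by (4.1).

Put $\omega_k=(\cos(\pi k/m),\sin(\pi k/m))$. Let $\mathcal P_d$ be the $d$-dimensional space of real homogeneous polynomials of degree $d-1$ in two variables. For $T\subset\{0,\dots,m-1\}$ let

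$$Z_d(T)=\{p\in\mathcal P_d:\ p(\omega_t)=0\ \text{ for all } t\in T\}.$$

The points $\omega_0,\dots,\omega_{m-1}$ span distinct lines, so $\dim Z_d(T)=\max\{d-|T|,0\}$. Also $Z_d(T)\cap Z_d(T')=Z_d(T\cup T')$. If this space is nonzero, then $|T\cup T'|<d$, and the sum of the two spaces has dimension $d-|T\cap T'|$. Hence

$$Z_d(T)\cap Z_d(T')\ne\{0\}\quad\Longrightarrow\quad Z_d(T)+Z_d(T')=Z_d(T\cap T'). \tag{4.3}$$

Call a set $J$ of $d\ge1$ rows *free* if $\mathcal P_d$ has a basis $(p_i)_{i\in J}$ with $p_i\in Z_d(T_i)$.

a) *A free set gives the required run.* Define $\gamma_k\in R^n$ by $(\gamma_k)_i=p_i(\omega_k)$ for $i\in J$, and $(\gamma_k)_i=0$ otherwise. Composition with the rotation through $\pi/m$ maps $\mathcal P_d$ into itself. Since the $p_i$ form a basis, $\gamma_k\ne0$ and $\gamma_{k+1}=M\gamma_k$ for a fixed real matrix $M$.

As $\omega_{k+m}=-\omega_k$, we have $\gamma_{k+m}=(-1)^{d-1}\gamma_k$. In particular $(\gamma_k)_i=0$ whenever $k\bmod m\in T_i$. So (2.4) holds with $g=\gamma_{-1}$, and Lemma 2.4 gives all the assertions.

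It remains to prove that $\sum_i|T_i|\ge W(n,b)$ if no set is free.

b) *The structure of a set that is not free.* Rado's theorem [11] states that finitely many subspaces $Z_i$, $i\in J$, have linearly independent representatives if and only if $\dim\sum_{i\in E}Z_i\ge|E|$ for every $E\subset J$. So a set $J$ of $d$ rows that is not free has a subset $E$ of size $a\ge1$ with

$$\dim\sum_{i\in E}Z_d(T_i)\le a-1. \tag{4.4}$$

Partition $E$ into classes, starting from singletons. To a class $K$ attach the space $Z_K=\sum_{i\in K}Z_d(T_i)$ and the set $T_K=\bigcap_{i\in K}T_i$. Merge two classes whenever their spaces have nonzero intersection. By (4.3), the identity $Z_K=Z_d(T_K)$ is preserved.

Let the final classes be $K_1,K_2,\dots$, with $a_j=|K_j|$ and $z_j=\dim Z_{K_j}$. Their spaces intersect pairwise in $\{0\}$, so (4.4) gives

$$z_j\le a-1,\qquad z_j+z_{j'}\le a-1\quad(j\ne j'). \tag{4.5}$$

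For $i\in K_j$ we have $|T_i|\ge|T_{K_j}|\ge d-z_j\ge1$. Thus the rows of $K_j$ are corrected together at some step, and $a_j\le b$.

c) *The count.* Number the classes so that $z_1$ is largest. We claim that

$$\sum_ja_jz_j\le\binom a2+\binom{a_1}2. \tag{4.6}$$

This is clear if $z_1\le(a-1)/2$. Otherwise (4.5) bounds the sum by $a_1z_1+(a-a_1)(a-1-z_1)$. This expression is affine in $z_1\in[(a-1)/2,\,a-1]$. Its values at the two ends are

$$\binom a2\qquad\text{and}\qquad a_1(a-1)=\binom a2+\binom{a_1}2-\binom{a-a_1}2 ,$$

which proves (4.6). Since $ad-\binom a2=\binom{d+1}2-\binom{d-a+1}2$, we obtain

$$\sum_{i\in E}|T_i|\ \ge\ ad-\sum_ja_jz_j\ \ge\ \binom{d+1}2-\binom{d-a+1}2-\sum_j\binom{a_j}2 .$$

Apply this first to $J=\{1,\dots,n\}$, then to $J\setminus E$ with $d-a$ in place of $d$, and so on until no rows remain. The bounds telescope to

$$\sum_{i=1}^n|T_i|\ge\binom{n+1}2-\sum_K\binom{|K|}2 .$$

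Here the classes $K$ partition the $n$ rows, and each has at most $b$ elements. By convexity the last sum is at most $q\binom b2+\binom\rho2$. Hence $\sum_i|T_i|\ge W(n,b)$. ∎

For $\lambda>1$ the run (4.2) diverges geometrically. For small $\lambda$ it starts from arbitrarily accurate data and converges only linearly.

There is also a consequence without periodicity. Let $b<n$, and take any prescribed array with at most $b$ nonzero parameters per step. Apply the theorem to the schedule formed by its first $N(n,b)-1$ steps. The resulting run leaves the factors unchanged throughout these steps, while the error is multiplied by $\pm\lambda^{N(n,b)-1}$.

**Theorem 4.2.** *The staircase has width at most $b$, period $N(n,b)$, and $W(n,b)$ row corrections per period. Conclusions* b) *and* c) *of Theorem 3.1 hold for every array following it. Thus both bounds in Theorem 4.1 are exact.*

*Proof.* Fix $\hat\theta>0$. Let $\Sigma$ consist of the arrays that follow a cyclic shift of the staircase with lower bound $\hat\theta$. This set is closed and shift-invariant, so it suffices to show that its members are detecting.

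Assume (2.4), put $\gamma_k=M^{k+1}g$, and follow one whole staircase. Suppose that a stage begins at step $k_0$, and that all $\gamma_k$ with $k\ge k_0$ are supported on the set $J$ of the $d$ remaining rows. This is trivially true at the first stage.

Let $K\subset J$ be the current group, of size $a$. The $d-a+1$ vectors $\gamma_{k_0},\dots,\gamma_{k_0+d-a}$ are supported on the $d-a$ rows of $J\setminus K$, so they are linearly dependent. Since $\gamma_{k+1}=M\gamma_k$, their span is invariant under $M$. Hence all $\gamma_k$ with $k\ge k_0$ are supported on $J\setminus K$.

After the last stage $\gamma_k=0$. So some power of $M$ annihilates $g$, and therefore $M^ng=0$. ∎

By Theorem 4.1, the cyclic order $1,2,\dots,n$ fails for every $n\ge2$. The cause is resonance, not a long wait between corrections: an occasional change of phase repairs it.

**Theorem 4.3.** *Let the period $m$ be prime, and suppose that $|T_i|\ge i$ for all $i$ under some numbering of the rows. Then conclusions* b) *and* c) *of Theorem 3.1 hold for every array following the schedule. This applies to the cyclic order restarted every $m$ steps, for any prime $m>n(n-1)$.*

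*Proof.* The hypothesis is invariant under cyclic shifts, so it again suffices to prove detection. Suppose that (2.4) holds with $M^ng\ne0$.

The complex vectors satisfying (2.4) form a subspace that is invariant under $M^m$, and $M^m$ is not nilpotent on it. Replace $g$ by an eigenvector of $M^m$ in this subspace with nonzero eigenvalue, and scale $M$ so that $M^mg=g$. Then

$$M^{k+1}g=\sum_{j=1}^d\zeta_j^k\,c_j ,$$

where $d\ge1$, the $\zeta_j$ are distinct $m$-th roots of unity, and the $c_j$ are linearly independent eigenvectors of $M$.

By independence, there is a row $i\ge d$ in which the coefficients $(c_j)_i$ are not all zero. In that row the sum vanishes at $|T_i|\ge d$ distinct residues. This contradicts Chebotarev's theorem that, for $m$ prime, every square submatrix of the $m\times m$ Fourier matrix is nonsingular (see [13]).

In the restarted cyclic order, every row occurs at least $n-1$ times per period and one row occurs at least $n$ times. ∎

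## §5. A Test Problem

The runs of Theorem 4.1 start from special data. The following example shows that such runs can attract all their neighbours. Take $F(x)=x$ in $R^2$, the full pattern, and

$$x^{(0)}=\begin{pmatrix}1\\-1\end{pmatrix},\qquad H_0=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad U_0=\begin{pmatrix}1&2\\0&-1\end{pmatrix}. \tag{5.1}$$

Correct row 1 at even steps and row 2 at odd steps. Exact calculation gives the following table.

| $k$ | $x^{(k)}$ | $s^{(k)}$ | $r_k$ | row corrected |
|---|---|---|---|---|
| 0 | $(1,-1)$ | $(-1,0)$ | $(0,-1)$ | 1 |
| 1 | $(0,-1)$ | $(2,-1)$ | $(2,0)$ | 2 |
| 2 | $(2,-2)$ | $(-2,0)$ | $(0,-2)$ | 1 |

The corrected row always has zero residual, so the factors never change and $x^{(k+2)}=2x^{(k)}$.

**Theorem 5.1.** *Let $0<\sigma<1$. There are a neighbourhood of the data (5.1) and a number $\delta>0$ with the following property. Let $\theta_1^{2j}=\theta_2^{2j+1}=1$ for all $j$, and let the other parameters have sum at most $\delta$. Then from all data in the neighbourhood the run exists, its factors converge to nonsingular limits, and*

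$$|\det U_{k+1}|\ge\sigma|\det U_k|\quad(k\ge0),\qquad \lim_{k\to\infty}\frac{\|x^{(k+2)}\|}{\|x^{(k)}\|}>\frac32 .$$

*Proof.* Write $h=H_{21}$, $\alpha=U_{11}$, $\beta=U_{12}$ and $u=U_{22}$. A step has $r=MHx$, where

$$M=I-HU^{-1}=\begin{pmatrix}1-1/\alpha&\beta/(\alpha u)\\-h/\alpha&1-(\alpha-h\beta)/(\alpha u)\end{pmatrix}.$$

The updates are invariant under scaling of $x$, so at even steps we normalize $Hx=(1,t)^T$. Use the coordinates

$$\xi=(\alpha-1,\ u+h\beta-1,\ 2t),\qquad \eta=(h,\beta).$$

The data (5.1) correspond to $\xi=0$ and $\eta=\eta_0=(1,2)$.

First let the other parameters be zero. Two steps then define an analytic map near $(0,\eta_0)$. Every nearby point $(0,\eta)$ is fixed, because $t$ and both diagonal entries of $M$ vanish there.

We compute the derivative in $\xi$ at $(0,\eta_0)$. At this point $M_{12}=-2$ and $M_{21}=-1$. To first order, $M_{11}=\xi_1$ and $M_{22}=2\xi_1-\xi_2$.

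At the even step, the residual of row 1 is $\xi_1-\xi_3$ and $v(1)=(-1,0)^T$, each to leading order. The correction changes $\xi_1$ to $\xi_3$ and leaves $\xi_2$ unchanged.

At the odd step, the residual of row 2 is

$$S=-(\xi_1-\xi_3)-(2\xi_3-\xi_2)=\xi_2-\xi_1-\xi_3,$$

and $v(2)=(2,-1)^T$. So $h$ changes by $-2S/5$, $u$ by $-S/5$, and $\xi_2$ by $-S$. The entries of the new vector $Hx$ have leading terms $2$ and $S-4S/5=S/5$.

The derivative is therefore

$$\xi\longmapsto\big(\xi_3,\ \xi_1+\xi_3,\ (\xi_2-\xi_1-\xi_3)/5\big).$$

Its eigenvalues solve $5z^3+z^2-1=0$. They lie in the open unit disc, since $5|z|^3>|z|^2+1$ for $|z|\ge1$.

Now let $\delta_j$ be the sum of the two other parameters in steps $2j$ and $2j+1$. They perturb the map by $O(\delta_j)$. In a suitable norm $|\cdot|$ there are constants $\kappa<1$ and $c$ such that, near $(0,\eta_0)$,

$$|\xi^{(j+1)}|\le\kappa|\xi^{(j)}|+c\delta_j,\qquad \|\eta^{(j+1)}-\eta^{(j)}\|\le c\,(|\xi^{(j)}|+\delta_j).$$

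Summing these inequalities shows that, for a small initial neighbourhood and small $\delta$, the orbit stays as near to $(0,\eta_0)$ as we wish and converges to a point $(0,\eta)$. The factors at odd steps differ from those at the preceding even steps by $O(|\xi^{(j)}|+\delta_j)$. This proves the assertions on factors and determinants.

In the limit $M^2=\chi I$, where $\chi=h\beta/(h\beta-1)$ is near $2$. Hence $x^{(k+2)}=(\chi I+o(1))x^{(k)}$, which completes the proof. ∎

These runs satisfy both the determinant condition (4.3) of [1] and its condition (4.4) as printed, and all their parameters may be positive.

Our results have three limits. First, the lower bound concerns rows chosen in advance. If the row with the largest $|r_{k,i}|$ always receives a parameter of at least $\hat\theta$, then (2.1) gives Q-superlinear convergence at once. Second, the lower bound uses the full pattern, and a particular sparse pattern may allow a shorter period. Third, for $b<n$ we have not decided whether the staircase admits runs on linear systems that grow faster than every geometric sequence. By Theorem 4.2, this is the only way in which a run following it could fail to converge under (L).
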